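\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cn}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\KL}{KL}

\title{Geometric convergence of factorization-free spectral density estimation for matrix pencils of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an ideal starting vector, $m$ Lanczos steps approximate a spectral density with error $O(\rho^{-2m})$ on test functions analytic in a Bernstein ellipse. For a Hermitian definite pencil $(A,B)$ that cannot be factored, the usual implementation spends on the order of $\sqrt\kappa\,m^2$ products with $B$ to preserve this accuracy, where $\kappa$ bounds the condition number of $B$. This paper shows that the quadratic cost can be avoided, in exact arithmetic, when the dimension $n$ is very large. For $1<\rho\le2$, $1\le J\le m$ and $n\ge e^{28mJ}$, one random vector, $m+4(J-1)$ products with $A$ and at most $40\sqrt\kappa\,m^2/J$ products with $B$ give expected error $O(\rho^{-2m})$. With $J=m$, convergence is geometric in the total number of products. For $\kappa\ge2$ and small tolerances, both counts are then optimal up to constants among adaptive randomized algorithms as $n\to\infty$. Some condition on $n$ is necessary. When $\rho-1\le c\kappa^{-4}$, the tolerance $\eps$ is a fixed large power of $\rho-1$, and $n=\lceil\eps^{-3}\rceil$, we prove that every algorithm for complex Hermitian pencils must pay the extra logarithmic factor of accurate inner solves.
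\end{abstract}

\section{Introduction}\label{sec:intro}
Many computations with a large Hermitian pencil $(A,B)$ need the distribution of its eigenvalues $\lambda_1,\dots,\lambda_n$ rather than the eigenvalues themselves. This distribution is the \emph{spectral density}, or \emph{density of states} (DOS),
\[
\phi(t)=\frac1n\sum_{i=1}^n\delta(t-\lambda_i).
\]
It is used to count eigenvalues, to slice a spectrum, and to describe electronic structure in a nonorthogonal basis \cite{LSY,XLS,RSDD}.

For a single matrix the standard tool is Lanczos quadrature. Xi, Li and Saad \cite[Theorem 4.1]{XLS} showed that $m$ steps, started from a vector with equal weights in all eigenvectors, integrate analytic functions against $\phi$ with error $O(\rho^{-2m})$. Random starting vectors are analyzed in \cite{UCS,CTU}. In the Wasserstein distance, $O(1/\eps)$ products give accuracy $\eps$ for large $n$ \cite{CTU,BKM,MMRS}, and $\Omega(1/\eps)$ products are necessary \cite{BJMMR}. Lower bounds for general spectral sums appear in \cite{CDLLN,DEM}.

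For a pencil, each step also involves $B^{-1}$ or $B^{-1/2}$. Without a factorization these are replaced by an inner iteration \cite{RSDD} or by a polynomial in $B$ \cite{XLS,Drabold}. A polynomial of degree $k$ has error about $e^{-2k/\sqrt\kappa}$, so keeping the accuracy $\rho^{-2m}$ takes $k$ of order $\sqrt\kappa\,m$. In terms of the total number $N$ of products, the resulting guarantee is only $e^{-c\sqrt N}$ for fixed $\rho$ and $\kappa$. Relaxing the inner tolerance geometrically as the outer iteration converges \cite{SS} changes only the constant in this count. This raises a question: \emph{can the DOS of a pencil be computed with an error that decays geometrically in the total number of products with $A$ and $B$?}

We show that it can, in exact arithmetic, provided that $\log n$ is at least a constant times $m^2$. The main result, Theorem~\ref{thm:main}, says that $4(J-1)$ additional steps raise the error of the inner approximation to the power $J$, at the price of a larger sampling error. The method uses the cyclic invariance of the trace to read about $2mJ$ mixed moments of two noncommuting matrices from only $m+4(J-1)$ steps. For sufficiently large $n$, and fixed $\rho\le2$ in the first row, the number of products with $B$ needed for accuracy $\eps$ changes as follows.
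\begin{center}
\begin{tabular}{l|c|c}
test functions & accurate inner solves & this paper\\ \hline
analytic & $O(\sqrt\kappa\,\log^2(1/\eps))$ & $O(\sqrt\kappa\,\log(1/\eps))$\\
Lipschitz & $O(\sqrt\kappa\,\eps^{-1}\log(1/\eps))$ & $O(\sqrt\kappa\,\eps^{-1})$
\end{tabular}
\end{center}
The last column is optimal for $\kappa\ge2$, small $\eps$ and $n\to\infty$ (Theorem~\ref{thm:large}). The dimension required is far beyond practical sizes, and it is natural to suspect that the requirement is an artifact. Theorem~\ref{thm:poly} shows that it cannot simply be dropped. For $\rho$ close to $1$, $\eps$ a high power of $\rho-1$ and $n=\lceil\eps^{-3}\rceil$, the method with accurate inner solves is optimal up to a constant. We know of no earlier result that either removes this logarithmic overhead or proves it necessary.

Throughout, $\mathcal P_{n,\kappa}$ is the set of complex Hermitian $n\times n$ pencils with
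\[
I\preceq B\preceq\kappa I,\qquad -B\preceq A\preceq B ,
\]
where $\kappa>1$ is known. We write $\tau=\frac1n\tr$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$, and $T_j$ is the Chebyshev polynomial of degree $j$. Let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Errors are measured by
\[
d_\rho(\phi,\wt\phi)=\sup\bigl\{|\langle\phi-\wt\phi,g\rangle| : g\text{ analytic and }|g|\le1\text{ in }\mathcal E_\rho\bigr\},
\]
or by the Wasserstein distance $W_1$, which is the same supremum over $1$-Lipschitz functions. An \emph{algorithm} accesses the pencil only through products with $A$ and $B$. It works in exact arithmetic and may be adaptive and randomized, and its products are counted in the worst case. It \emph{attains accuracy} $\eps$ if its error is at most $\eps$ with probability at least $2/3$ on every pencil in $\mathcal P_{n,\kappa}$. In estimates, $c$ and $C$ denote positive absolute constants.

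Section~\ref{sec:red} expresses the moments of $\phi$ through mixed moments of two Hermitian matrices. Section~\ref{sec:rec} presents the method and its error bound. Sections~\ref{sec:large} and~\ref{sec:poly} prove the lower bounds, and Section~\ref{sec:end} concludes.

\section{Reducing the pencil to mixed moments}\label{sec:red}
A congruence does not change the eigenvalues of a pencil. We use one to bring $B$ close to the identity, and then expand in the remaining difference.

\subsection{Approximating $B^{-1/2}$ in relative error}
The following is the standard interpolation argument for a Stieltjes function.

\begin{lemma}\label{lem:q}
For each $k\ge0$ there is a real polynomial $q$ of degree at most $k$ such that $|\sqrt x\,q(x)-1|\le2\beta^{k+1}$ on $[1,\kappa]$.
\end{lemma}
\begin{proof}
Let $\pi_k(x)=T_{k+1}((\kappa+1-2x)/(\kappa-1))$ and
\[
q(x)=\frac2\pi\int_0^\infty\Bigl(1-\frac{\pi_k(x)}{\pi_k(-t^2)}\Bigr)\frac{dt}{x+t^2}.
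\]
The integrand is a polynomial in $x$ of degree at most $k$. On $[1,\kappa]$ we have $|\pi_k(x)/\pi_k(-t^2)|\le1/\pi_k(0)\le2\beta^{k+1}$. The claim follows from $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$.
\end{proof}

Fix integers $1\le J\le m$ and $k\ge0$ such that
\begin{equation}\label{eq:theta}
\vartheta:=225\,\beta^{k+1}m^2/J^2\le1 .
\end{equation}
Put $\gamma=5\beta^{k+1}\le1/45$ and
\[
Q=q(B),\qquad \hat A=QAQ,\qquad E=I-QBQ .
\]
By Lemma~\ref{lem:q}, $Q$ is invertible, $\|E\|\le\gamma$ and $\|\hat A\|\le1+\gamma$. The pencil $(\hat A,I-E)$ has DOS $\phi$. Applying any linear combination of $\hat A$ and $E$ to a vector costs one product with $A$ and $2k+1$ products with $B$.

\subsection{Analysis of the truncation error}
Define the \emph{mixed moment} $s_{a,b}$ as the coefficient of $z^aw^b$ in $\tau((z\hat A+wE)^{a+b})$. It is real. Write $T_j(x)=\sum_at_{ja}x^a$ and $\mu_j=\langle\phi,T_j\rangle$.

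\begin{lemma}\label{lem:trunc}
Under \eqref{eq:theta}, for $1\le j<2m$ the number
\begin{equation}\label{eq:muJ}
\mu_j^{(J)}=t_{j0}+\sum_{a=1}^jt_{ja}\sum_{b=0}^{J-1}\frac a{a+b}\,s_{a,b}
\end{equation}
satisfies $|\mu_j-\mu_j^{(J)}|\le2\vartheta^J$.
\end{lemma}
\begin{proof}
Let $H(w)=(I-wE)^{-1}\hat A$ and $h_j(w)=\tau(T_j(H(w)))$, so that $h_j(1)=\mu_j$. Compare Taylor coefficients in
\[
\log\det(I-z\hat A-wE)=\log\det(I-wE)+\log\det(I-zH(w)).
\]
For $a\ge1$, the coefficient of $w^b$ in $\tau(H(w)^a)$ is $\frac a{a+b}s_{a,b}$. Hence $\mu_j^{(J)}$ is the sum of the first $J$ Taylor coefficients of $h_j$.

Set $\delta=J^2/(2m^2)$ and $R=\delta/(3\gamma)=7.5/\vartheta$. Then $R\ge2$ and $R\gamma\le1/6$. The matrix $H(w)$ is similar to
\[
\bigl(I+(w-1)E(I-wE)^{-1}\bigr)H_0,\qquad H_0=(I-E)^{-1/2}\hat A(I-E)^{-1/2},
\]
and $H_0$ is Hermitian with norm at most $1$. For $|w|\le R$ this matrix is within $3R\gamma=\delta$ of $H_0$, so its eigenvalues are within $\delta$ of $[-1,1]$. Such a point $\lambda$ satisfies $|\lambda-1|+|\lambda+1|\le2+2\delta\le2\cosh\sqrt{2\delta}$, and therefore
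\begin{equation}\label{eq:growth}
|T_j(\lambda)|\le e^{j\sqrt{2\delta}} .
\end{equation}
Thus $|h_j|\le e^{2J}$ on $|w|\le R$. Cauchy's estimate bounds the error by $e^{2J}\sum_{b\ge J}R^{-b}\le2(e^2/R)^J\le2\vartheta^J$.
\end{proof}

\section{A recurrence for the density of states}\label{sec:rec}

\subsection{Background: moments of a single matrix}
Let $v$ have independent entries $\pm n^{-1/2}$ with equal probabilities. For every matrix $M$, Hutchinson's estimator \cite{Hutch} satisfies
\begin{equation}\label{eq:hutch}
\Ex\,v^*Mv=\tau(M),\qquad \Ex\,\bigl|\re(v^*Mv-\tau(M))\bigr|^2\le2\|M\|^2/n .
\end{equation}
The inner products of $v,\hat Av,\dots,\hat A^mv$ thus estimate all the moments $s_{a,0}$ with $a\le2m$. This doubling is the source of the exponent $2m$ in the Lanczos bound. To obtain $s_{a,b}$ for all $b<J$, one could repeat the computation with $\hat A+wE$ for $J$ small values of $w$. That would multiply the cost by $J$ and cancel the gain in Lemma~\ref{lem:trunc}. Instead we let $w$ vary from step to step within one run.

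\subsection{Mixed moments of two matrices}
Let $(Y,Z)$ be either $(\hat A,E)$ or $(E,\hat A)$, and let $\xi=n^{-1/(2J)}$. For $\ell\in\mathbb Z$ put
\[
X_\ell=Y+\xi\Bigl(\frac{\ell-1/2}{3m}\Bigr)^2Z,
\]
and run the recurrence
\begin{equation}\label{eq:rec}
u_0=v,\qquad u_\ell=X_\ell u_{\ell-1}.
\end{equation}
Let $\sigma_{r,d}$ be the coefficient of $w^d$ in $\tau((Y+wZ)^r)$. For $0\le d\le r/2$ we estimate it by the finite difference
\begin{equation}\label{eq:diff}
\hat\sigma_{r,d}=\frac{(3m)^{2d}}{(2d)!\,\xi^d}\sum_{i=0}^{2d}(-1)^i\binom{2d}i\re\bigl(u_{r-j_0-i}^*\,u_{j_0+i}\bigr),\qquad j_0=\lceil r/2\rceil-d .
\end{equation}
All indices lie between $0$ and $\lceil r/2\rceil+d\le r$. Dividing by a power of a small parameter to save multiplications is a device familiar from approximate bilinear algorithms \cite{Bini}.

\begin{lemma}\label{lem:mixed}
If $1\le r\le3m$, $0\le d\le r/2$ and $d<J$, then
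\[
\Ex\,|\hat\sigma_{r,d}-\sigma_{r,d}|\le(1+\sqrt2)\,(9e^6)^m\,\xi .
\]
\end{lemma}
\begin{proof}
The matrices $X_\ell$ are Hermitian and $X_{1-\ell}=X_\ell$. For $0\le j\le r$, cyclic invariance of the trace gives
\[
\Ex\,u_{r-j}^*u_j=\tau(X_1\cdots X_{r-j}\;X_j\cdots X_1)=\tau(X_jX_{j-1}\cdots X_{j-r+1})=:F(j).
\]
So changing $j$ slides a window of $r$ consecutive factors along the sequence $(X_\ell)$. Expanding the product gives $F(j)=\sum_{l=0}^r\xi^lf_l(j)$, where
\[
f_l(j)=\sum_{\substack{S\subset\{0,\dots,r-1\}\\|S|=l}}\tau(\mathsf w_S)\prod_{s\in S}\Bigl(\frac{j-s-1/2}{3m}\Bigr)^2
\]
and $\mathsf w_S$ is the word with $Z$ in the positions of $S$ and $Y$ elsewhere. The function $f_l$ is a polynomial in $j$ of degree at most $2l$, and its coefficient of $j^{2l}$ is $(3m)^{-2l}\sigma_{r,l}$. Consequently the difference in \eqref{eq:diff} annihilates the terms with $l<d$, and the term with $l=d$ contributes exactly $\sigma_{r,d}$.

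Let $y=1+\gamma$, so that $(2y)^r\le9^m$. The absolute values of the coefficients in \eqref{eq:diff} sum to $(6m)^{2d}\xi^{-d}/(2d)!\le e^{6m}\xi^{-d}$. Since $|f_l(j)|\le\binom rly^r$ for $0\le j\le r$, the terms with $l>d$ contribute at most $(9e^6)^m\xi$.

Finally, each product of $r$ factors above has norm at most $(2y)^r$. By \eqref{eq:hutch}, the expected sampling error is at most $\sqrt2(9e^6)^m\xi^{-d}n^{-1/2}$, and $\xi^{-d}n^{-1/2}=\xi^{J-d}\le\xi$.
\end{proof}

\subsection{The method and its error bound}
The steps are collected below.

\medskip\noindent\textbf{Algorithm 1.} \emph{Input:} $(A,B)\in\mathcal P_{n,\kappa}$ and $m,J,k$ satisfying \eqref{eq:theta}.
\begin{enumerate}
\item Draw $v$. Run $m+2(J-1)$ steps of \eqref{eq:rec} with $(Y,Z)=(\hat A,E)$, and $2(J-1)$ steps with $(Y,Z)=(E,\hat A)$.
\item For $1\le a<2m$ and $0\le b<J$, estimate $s_{a,b}$ by $\hat\sigma_{a+b,b}$ from the first run if $b\le a$, and by $\hat\sigma_{a+b,a}$ from the second run otherwise.
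\item Insert these estimates in \eqref{eq:muJ} to obtain $\wt\mu_1,\dots,\wt\mu_{2m-1}$.
\item Return a probability measure $\wt\phi$ on $[-1,1]$ that minimizes $\max_j|\langle\wt\phi,T_j\rangle-\wt\mu_j|$.
\end{enumerate}
The runs are long enough. In the first case of Step 2 the largest index is $\lceil(a+b)/2\rceil+b\le m+2b$, and in the second it is at most $a+b\le2(J-1)$. Step 4 is Chebyshev moment matching, as in \cite{BKM,MMRS}. It is a convex problem over a compact set of moment vectors and uses no products.

\begin{theorem}\label{thm:main}
Let $(A,B)\in\mathcal P_{n,\kappa}$, $1\le J\le m$, and $\vartheta=225\beta^{k+1}m^2/J^2\le1$. Algorithm 1 uses $m+4(J-1)$ products with $A$ and $2k+1$ times as many with $B$. For every $\rho>1$,
\begin{equation}\label{eq:main}
\Ex\,d_\rho(\phi,\wt\phi)\le\frac4{\rho-1}\bigl(\rho^{1-2m}+\Delta\bigr),\qquad \Delta=2\vartheta^J+e^{12m}n^{-1/(2J)} ,
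\end{equation}
and $\Ex\,W_1(\phi,\wt\phi)\le C(1/m+m\Delta)$. If $J=1$ and the recurrence is run with $\xi=0$, both bounds hold with $\Delta=2\vartheta+6m/\sqrt n$.
\end{theorem}
\begin{proof}
Let $\Delta_*=\max_{1\le j<2m}|\wt\mu_j-\mu_j|$. For $j<2m$ we have $\sum_a|t_{ja}|=|T_j(\mathrm i)|\le(1+\sqrt2)^j\le6^m$. Lemmas~\ref{lem:trunc} and~\ref{lem:mixed} give
\[
\Ex\,\Delta_*\le2\vartheta^J+2mJ(1+\sqrt2)(54e^6)^m\xi\le2\vartheta^J+(270e^6)^m\xi\le\Delta .
\]
If $J=1$ and $\xi=0$, then $\wt\mu_j=v^*T_j(\hat A)v$ and $\mu_j^{(1)}=\tau(T_j(\hat A))$. Here $\gamma\le1/(45m^2)$, so \eqref{eq:growth} with $\delta=\gamma$ gives $\|T_j(\hat A)\|\le2$. Then \eqref{eq:hutch} yields $\Ex\,\Delta_*\le2\vartheta+6m/\sqrt n$.

Since $\phi$ is a candidate in Step 4, $|\langle\phi-\wt\phi,T_j\rangle|\le2\Delta_*$ for $1\le j<2m$. The same quantity vanishes for $j=0$ and is at most $2$ for every $j$. If $|g|\le1$ in $\mathcal E_\rho$, the $j$th Chebyshev coefficient of $g$ is at most $2\rho^{-j}$ in modulus \cite[Theorem 8.1]{Tref}. Summing over $j$ proves \eqref{eq:main}.

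If $g$ is $1$-Lipschitz and $g(0)=0$, Jackson's theorem gives a polynomial of degree less than $2m$ within $C/m$ of $g$. Its Chebyshev coefficients are bounded by $C$. This proves the bound for $W_1$.
\end{proof}

For $J=1$ and $\xi=0$, the $\wt\mu_j$ are the moments of the $m$-point Lanczos quadrature for $\hat A$. This case is, up to the final fit, the approach of \cite{XLS}. The first term in \eqref{eq:main} is the idealized bound of that paper.\footnote{The constant is printed in \cite{XLS} as $4\rho^2/(\rho^2-1)$. Summing the geometric series in the proof given there yields $4\rho/(\rho-1)$.} For larger $J$ the degree $k$ can be divided by $J$.

\begin{corollary}\label{cor:geo}
Let $(A,B)\in\mathcal P_{n,\kappa}$, $1\le J\le m$, $n\ge e^{28mJ}$ and $k=\lfloor\frac72\sqrt\kappa\,m/J\rfloor$. Algorithm 1 uses $m+4(J-1)$ products with $A$ and at most $40\sqrt\kappa\,m^2/J$ products with $B$, and
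\[
\Ex\,d_\rho(\phi,\wt\phi)\le\frac{20}{\rho-1}\,\rho^{-2m}\quad(1<\rho\le2),\qquad \Ex\,W_1(\phi,\wt\phi)\le\frac Cm .
\]
\end{corollary}
\begin{proof}
With $x=m/J\ge1$ we have $\vartheta\le225x^2e^{-7x}\le4^{-x}$. Hence $\Delta\le2\cdot4^{-m}+e^{-2m}\le3\cdot4^{-m}$. There are at most $5m$ steps, and $2k+1\le8\sqrt\kappa\,x$.
\end{proof}

For example, take $J=\lceil\theta m/4\rceil$ with a fixed $\theta\in(0,1]$. If $n\ge e^{28mJ}$, the rate $\rho^{-2m}$ is reached with at most $(1+\theta)m$ products with $A$ and an inner degree that is bounded independently of $m$.

\section{Optimality in large dimension}\label{sec:large}
The lower bound of this section already holds when one of the two matrices is the identity. The argument is the block Krylov reduction with matched moments of \cite{CDLLN,DEM}. We include the version needed here, in which the tolerance stays fixed as $n$ grows.

\begin{lemma}\label{lem:krylov}
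Let $f$ be real and continuous on a compact interval $\mathcal I$, at uniform distance at least $1/2$ from the polynomials of degree at most $4N$. For all sufficiently large $n$, no algorithm using $N$ products estimates $\tau(f(X))$ within $1/5$, with probability $2/3$, for every Hermitian $X$ with spectrum in $\mathcal I$.
\end{lemma}
\begin{proof}
By duality, there are two probability measures on $\mathcal I$ whose moments agree up to degree $4N$ and whose integrals of $f$ differ by at least $1$. Average each with the uniform measure to get $\nu_0$ and $\nu_1$, for which the gap is at least $1/2$. Let $X=O\Sigma O^*$, where $O$ is Haar unitary and $\Sigma$ is diagonal with independent entries from $\nu_i$. By the law of large numbers, it suffices to show that the two laws of the algorithm's output become close in total variation.

Reveal $O^*$ only on the span of the queries and responses so far. If a query has a component outside this span, the image of that component has a uniformly random direction orthogonal to the earlier images. Generate it by projecting a new standard Gaussian vector $g_a$. If a response has a new component, its direction in the original coordinates is likewise uniform, and can be sampled independently of $\Sigma$. By induction, all images are combinations of the vectors $\Sigma^lg_a$ with $l,a\le N$. The whole interaction can therefore be simulated from the numbers $g_a^*\Sigma^lg_b$, where $0\le l\le2N$ and $a,b\le N$.

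These numbers form a sum of $n$ independent copies of $(\lambda^lzz^*)_{0\le l\le2N}$, with $\lambda\sim\nu_i$ and $z$ standard Gaussian in $\Cn^N$. The mean and covariance of the summand do not depend on $i$. The polynomial map $(\lambda,z)\mapsto(\lambda^lzz^*)_l$ has its image in no affine hyperplane of the space of tuples of Hermitian matrices. So the covariance is nonsingular, and a sum of finitely many copies of the map has a surjective differential almost everywhere. Some convolution power of the law thus has a nonzero absolutely continuous part. Under these conditions the central limit theorem holds in total variation (Prokhorov's theorem; see \cite{BC}). Both normalized sums converge to the same Gaussian law.
\end{proof}

\begin{theorem}\label{thm:large}
There is an absolute $\eps_0>0$ with the following property. Let $\kappa\ge2$ and $0<\eps\le\eps_0$. For the distance $W_1$ put $t=1/\eps$. For the distance $d_\rho$ assume $1+\eps\le\rho\le2$ and put $t=\log(1/\eps)/(\rho-1)$. For all sufficiently large $n$, attaining accuracy $\eps$ on $\mathcal P_{n,\kappa}$ requires at least $ct$ products with $A$ and at least $c\sqrt\kappa\,t$ products with $B$. Algorithm 1 attains it with at most $Ct$ and $C\sqrt\kappa\,t$ products, respectively.
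\end{theorem}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:geo} with $J=m$ and Markov's inequality.

The function $g(x)=\cos(\pi jx)$ is $\pi j$-Lipschitz and is bounded by $e^{\pi j(\rho-1)}$ in $\mathcal E_\rho$. Accuracy $\eps$ therefore gives $\langle\phi,g\rangle$ within $1/5$ for some integer $j\ge\max(15,ct)$.

First take $B=I$. As $g$ alternates between $\pm1$ at $2j+1$ points of $[-1,1]$, Lemma~\ref{lem:krylov} shows that at least $j/2$ products with $A$ are needed.

Next take $A=I$, so that $\langle\phi,g\rangle=\tau(f(B))$ with $f(x)=\cos(\pi j/x)$. This function takes the values $1$ and $-1$ at two points of $[5/4,3/2]$ that are at most $3/j$ apart. If a polynomial $P$ is within $1/2$ of $f$ on $[1,\kappa]$, then Bernstein's inequality gives, at some $x$ between these points,
\[
\frac j3\le|P'(x)|\le\frac{\frac32\deg P}{\sqrt{(x-1)(\kappa-x)}}\le\frac{6\deg P}{\sqrt\kappa}.
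\]
By Lemma~\ref{lem:krylov}, at least $j\sqrt\kappa/72$ products with $B$ are needed.
\end{proof}

\section{A lower bound in polynomial dimension}\label{sec:poly}
We now consider $n=\lceil\eps^{-3}\rceil$. In the range of parameters below, this dimension makes the sampling error of ordinary Lanczos quadrature negligible. Nevertheless, the cost in Theorem~\ref{thm:large} cannot be achieved.

\begin{theorem}\label{thm:poly}
There are absolute constants $c_0,c_1,C_0>0$ with the following property. Let
\[
\kappa\ge2,\qquad 1<\rho\le1+c_0\kappa^{-4},\qquad 0<\eps\le(\rho-1)^{C_0},\qquad n=\lceil\eps^{-3}\rceil .
\]
Every algorithm that attains accuracy $\eps$ in $d_\rho$ on $\mathcal P_{n,\kappa}$ uses at least
\begin{equation}\label{eq:lower}
c_1\sqrt\kappa\;\frac{\log(1/\eps)}{\rho-1}\,\log\frac1{\rho-1}
\end{equation}
products with $A$ and $B$ in total. Algorithm 1 with $J=1$ and $\xi=0$ attains this accuracy with at most $C\sqrt\kappa\log^2(1/\eps)/(\rho-1)$ products. The two bounds agree up to a factor $O(s)$ when $\eps=(\rho-1)^s$ with $s\ge C_0$.
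\end{theorem}

The upper bound follows from the last assertion of Theorem~\ref{thm:main}, with $m=\lceil C\log(1/\eps)/(\rho-1)\rceil$ and $k=\lceil C\sqrt\kappa\log(1/\eps)\rceil$. The rest of this section proves the lower bound. We show that a cheaper algorithm leaves some part of the spectrum of a random pencil unresolved, and then alter the DOS there without being detected.

\subsection{Background: queries to random unitary matrices}\label{sec:haar}
Let $U$ and $W$ be unitary, and put
\[
G=I+\beta U,\qquad B=\frac{G^*G}{(1-\beta)^2},\qquad A=\frac{G^*(W+W^*)G}{2(1-\beta)^2}.
\]
Then $(A,B)\in\mathcal P_{n,\kappa}$ and $\langle\phi,T_l\rangle=\re\tau(W^l)$. Define
\[
b(z)=\frac{\beta+z}{1+\beta z},\qquad V=b(U),\qquad Y=WV^* .
\]
The matrices $V$ and $Y$ are unitary, and $WG=Y(\beta I+U)$. A product with $A$ or $B$ can therefore be simulated by at most six products with $Y,Y^*,U,U^*$, which we call \emph{queries}. Under the law $\Pb_0$, the matrices $U$ and $W$ are independent and Haar distributed. The same is then true of $U$ and $Y$.

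Set
\[
L=\Bigl\lfloor\frac1{200\log\rho}\Bigr\rfloor,\quad p=\lceil\log n\rceil,\quad D=pL,\quad \varrho=\frac{12}L,\quad h=1-(1+2\varrho)^{-2}.
\]
For small $c_0$ we have $c/L\le h\le48/L\le\kappa^{-4}$ and $\rho^D\le n^{0.01}$. Suppose an algorithm uses fewer products than \eqref{eq:lower}. It then makes $N\le Cc_1\sqrt\kappa\,pL\log L$ queries. The symbol $\Lambda$ denotes a quantity of the form $CD^C$, which may change from line to line. In particular $N,\kappa\le\Lambda$. Since $D\le C\eps^{-1/C_0}\log(1/\eps)$, a large $C_0$ makes $n$ large and makes each occurrence of $\Lambda$ at most $n^{0.005}$.

We may assume that the $j$th query $x_j$ is a unit vector orthogonal to the subspace on which the queried matrix is already known. Call the response $y_j$. Let $Y_j$ and $U_j$ be the parts of $Y$ and $U$ known after $j$ queries, extended by zero. Thus $Y_j$ is a sum of terms $y_ix_i^*$ from queries to $Y$ and terms $x_iy_i^*$ from queries to $Y^*$. Given the interaction so far, Haar invariance shows that $Y-Y_j$ and $U-U_j$ are independent uniform isometries between the remaining orthogonal complements under $\Pb_0$; compare \cite[Theorem 3.1]{DEM}.

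We use two standard inequalities. Let $\Pb$ be the uniform law on the unit sphere of $\Cn^d$, or on the unitary group of order $d$ with the Frobenius metric. Let $\Pb'$ have density proportional to $e^f$ with $f$ smooth, and let $Z$ be $1$-Lipschitz. Then
\begin{equation}\label{eq:lsi}
\KL(\Pb'\|\Pb)\le\frac Cd\,\Ex'|\nabla f|^2,\qquad \Ex'|Z-\Ex Z|^2\le\frac Cd\bigl(1+\KL(\Pb'\|\Pb)\bigr).
\end{equation}
The first is the logarithmic Sobolev inequality \cite{Ledoux,MM}. The second follows from the resulting Gaussian concentration and the variational formula for relative entropy.

\subsection{Two bounds for nilpotent matrices}
The first bound limits the number of directions that pass through $b$ with little loss of norm. It is the source of the factor $\sqrt\kappa\log L$.

\begin{lemma}\label{lem:leak}
Let $R$ be a nilpotent partial isometry on a space of dimension at most $2N$. Suppose that $\|b(R)x\|^2\ge(1-\sqrt h)\|x\|^2$ on a subspace of $\ker R^*$ of dimension $d_0$. Then $d_0\le CN/(\sqrt\kappa\log(1/h))$.
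\end{lemma}
\begin{proof}
For $x$ in this subspace let $y=(I+\beta R)^{-1}x$. As $y=x-\beta Ry$ and $x\perp Ry$, we have $\|y\|\ge\|x\|$. Direct calculation, with $R^*x=0$ for the second identity, gives
\[
\|x\|^2-\|b(R)x\|^2=(1-\beta^2)\|(I-R^*R)y\|^2,\qquad (R^*+\beta I)y=\beta(I-R^*R)y .
\]
Now $1-\beta^2\ge\kappa^{-1/2}$, $\beta/(1-\beta)\le\sqrt\kappa$ and $h\le\kappa^{-4}$. Hence
\[
\|b(R^*)y\|\le\kappa^{3/4}h^{1/4}\|y\|\le h^{1/16}\|y\| .
\]
So the contraction $b(R^*)$ has at least $d_0$ singular values that are at most $h^{1/16}$. All its eigenvalues equal $\beta$. Taking determinants gives $\beta^{2N}\le h^{d_0/16}$, and $\log(1/\beta)\le C/\sqrt\kappa$ for $\kappa\ge2$.
\end{proof}

The second bound is a regularized determinant estimate in the spirit of Carleman's resolvent inequality.

\begin{lemma}\label{lem:res}
Let $M$ be a nilpotent contraction with singular values $\sigma_1,\dots,\sigma_d$. The mean of $\log\|(I-zM)^{-1}\|$ over the circle $|z|=(1-h)^{-1/2}$ is at most
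\[
\log\frac2h+\frac12+h^2\sum_{i=1}^d\min\Bigl\{\frac1h,\frac1{1-\sigma_i^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=1/z$, $F=(I-\bar\lambda M)^{-1}$ and $M_\lambda=(M-\lambda I)F$. Then
\[
I-M_\lambda^*M_\lambda=hF^*(I-M^*M)F .
\]
By nilpotency, the eigenvalues $t_i\in(0,1]$ of $M_\lambda^*M_\lambda$ have product $(1-h)^d$. Thus
\[
\Phi(\lambda):=\sum_i(t_i-1-\log t_i)=-d\log(1-h)-h\tr\bigl(F^*(I-M^*M)F\bigr).
\]
Each summand is nonnegative, so $-\log\min_it_i\le1+\Phi(\lambda)$. Since $\|F\|\le2/h$, it follows that
\[
\log\|(I-zM)^{-1}\|\le\log(2/h)+\tfrac12(1+\Phi(\lambda)).
\]
Let $a_l=\|M^l\|_F^2$. By Parseval's identity, the mean of the trace above is
\[
\sum_{l\ge0}(1-h)^l(a_l-a_{l+1})=d-h\sum_{l\ge1}(1-h)^{l-1}a_l .
\]
H\"older's inequality for Schatten norms gives $a_l\le\sum_i\sigma_i^{2l}$, and $-\log(1-h)\le h+h^2$. The mean of $\Phi$ is therefore at most
\[
h^2\sum_i\Bigl(1+\frac{\sigma_i^2}{1-(1-h)\sigma_i^2}\Bigr)\le2h^2\sum_i\min\Bigl\{\frac1h,\frac1{1-\sigma_i^2}\Bigr\}.\qedhere
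\]
\end{proof}

\subsection{Locating an unresolved part of the spectrum}
The polynomial $\psi(z)=(L^{-1}\sum_{l=0}^{L-1}z^l)^p$ satisfies $\psi(1)=1$ and
\begin{equation}\label{eq:psi}
|\psi(z)|\le e^{-p}\qquad\text{if }|z|\le1\text{ and }|1-z|\ge6/L .
\end{equation}
For $\theta\in[\pi/4,3\pi/4]$ define
\[
\chi(z)=\frac z2\bigl(\psi(e^{\mathrm i\theta}z)+\psi(e^{-\mathrm i\theta}z)\bigr)=\sum_{l=1}^D\chi_lz^l .
\]
The coefficients are real and $\sum|\chi_l|\le1$. Also $|\chi(e^{-\mathrm i\theta})|\ge1/4$, so $\sum\chi_l^2\ge1/(16D)$.

Let $K_j=Y_jV$. This is the part of $W$ that would be known after $j$ queries if all of $U$ were revealed.

\begin{lemma}\label{lem:window}
If $c_1$ is small and $C_0$ is large, there is a deterministic $\theta\in[\pi/4,3\pi/4]$ such that
\[
\Pb_0\Bigl(\max_{j\le N}\|\chi(K_j)\|\le\Lambda n^{-1/2}\Bigr)\ge0.97 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a triangular model.} Let $e_j$ be the normalized component of $y_j$ orthogonal to $x_1,\dots,x_j$ and $y_1,\dots,y_{j-1}$. Conditionally on the past, $y_j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. So $\Ex_0\|y_j-e_j\|^2\le CN/n$.

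Let $Y_+,Y_-,U_+,U_-$ be the sums of $e_ix_i^*$ over the queries $i\le j$ made to $Y,Y^*,U,U^*$, respectively. They are partial isometries with mutually orthogonal ranges. Each maps $e_i$ into the span of the later vectors $e_{i'}$, so they are jointly nilpotent. Put
\[
\wt Y=Y_++Y_-^*,\qquad \wt V=b(U_++U_-^*),\qquad \wt W_j=\wt Y\wt V .
\]
Here $U_++U_-^*$ is nilpotent because $U_-^*U_+=0$.

The identity
\[
b(X)-b(X')=(1-\beta^2)(I+\beta X)^{-1}(X-X')(I+\beta X')^{-1}
\]
shows that $b$ is $C\kappa$-Lipschitz, in the operator and Frobenius norms, on matrices of norm at most $(1+1/\beta)/2$. The conditional law of $U-U_j$ is invariant under multiplication by a phase, so the conditional mean of $V$ given the first $j$ queries and responses is $b(U_j)$. By \eqref{eq:lsi}, the compression of $V-b(U_j)$ to the span of those queries and responses has mean square norm at most $\Lambda/n$. In the product $(Y_jV)^lY_j$, only this compression of $V$ occurs. Markov's inequality and telescoping now show that, with probability at least $0.98$,
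\[
\|(Y_jV)^lY_j-\wt W_j^{\,l}\,\wt Y\|\le\Lambda n^{-1/2}\qquad(j\le N,\ l\le D).
\]
On this event, for every $\theta$ and $j$,
\begin{equation}\label{eq:model}
\|\chi(K_j)\|\le2\max_\pm\|\psi(e^{\pm\mathrm i\theta}\wt W_j)\|+\Lambda n^{-1/2}.
\end{equation}

\emph{Step 2: the resolvent of the model.} Orthogonality of the ranges gives
\[
\wt VY_+=b(U_+)Y_+,\qquad Y_-^*\wt V=(b(U_-)Y_-)^*,\qquad Y_-^*\wt VY_+=0 .
\]
In particular, $I-z\wt W_j=(I-zY_-^*\wt V)(I-zY_+\wt V)$. Let $M_\pm$ be the restriction of $Y_\pm b(U_\pm)$ to $\ran Y_\pm$, which is a nilpotent contraction. For $l\ge1$,
\[
(Y_+\wt V)^l=M_+^{l-1}Y_+\wt V,\qquad (b(U_-)Y_-)^l=b(U_-)M_-^{l-1}Y_- .
\]
We may include the bound $\|\wt V\|\le2$ in the event of Step 1. Then $(I-z\wt W_j)^{-1}$ is a polynomial in $z$, and for $|z|\le2$,
\begin{equation}\label{eq:u}
\|(I-z\wt W_j)^{-1}\|\le Ce^{u(z)},\qquad u(z)=\log\|(I-zM_+)^{-1}\|+\log\|(I-zM_-^*)^{-1}\| .
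\end{equation}
A term is omitted if its space is trivial. The span of $\{e_i:i>j\}$ is invariant under the four maps at time $N$. So $M_\pm$ at time $j$ is a diagonal block in a block triangular form of $M_\pm$ at time $N$. Hence \eqref{eq:u} holds for all $j$ with $u$ taken at time $N$, as we now assume. This function is nonnegative and subharmonic, and $e^u\le(N+1)^2$ on the unit disc.

Apply Lemma~\ref{lem:leak} to $R=U_\pm$ on the span of all the $x_i$ and $e_i$, noting that $\ran Y_\pm\subset\ker U_\pm^*$. It shows that $M_\pm$ has at most $Cc_1pL$ singular values with $1-\sigma^2\le\sqrt h$. By Lemma~\ref{lem:res}, the mean of $u$ over $|z|=1+2\varrho$ is at most
\begin{equation}\label{eq:mean}
C\bigl(\log L+c_1pLh+Nh^{3/2}\bigr)\le C(c_1+1/C_0)\,p .
\end{equation}
We used $\log L\le Cp/C_0$ and $\kappa\le L^{1/4}$.

\emph{Step 3: choosing the angle.} For $|\zeta|=1$, let $u^*(\zeta)$ be the maximum of $u$ on the disc $|z-\zeta|\le\varrho$. By the sub-mean value inequality,
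\[
u^*(\zeta)\le\frac1{\pi\varrho^2}\iint_{|z-\zeta|\le2\varrho}u .
\]
These larger discs lie in an annulus of area $O(\varrho)$, and each point is covered for a fraction $O(\varrho)$ of the $\zeta$. Circle means of $u$ increase with the radius. So the mean of $u^*$ is at most a constant times \eqref{eq:mean}. For small $c_1$ and large $C_0$, we get $u^*(e^{\pm\mathrm i\theta})\le p/2$ for both signs and a fraction $0.99$ of the angles in $[\pi/4,3\pi/4]$.

For such an angle let $\zeta=e^{\pm\mathrm i\theta}$, and write
\[
\psi(\zeta\wt W_j)=\frac1{2\pi\mathrm i}\oint\psi(\zeta/z)\,(I-z\wt W_j)^{-1}\frac{dz}z ,
\]
where the contour bounds the union of the unit disc and the disc $|z-\zeta|\le\varrho$. On the contour, $|\zeta/z|\le1$ and $|1-\zeta/z|\ge\varrho/(1+\varrho)\ge6/L$. By \eqref{eq:psi} and \eqref{eq:u},
\[
\|\psi(\zeta\wt W_j)\|\le Ce^{-p}\bigl(e^{p/2}+(N+1)^2\bigr)\le Cn^{-1/2}.
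\]
Combine this with \eqref{eq:model} and choose $\theta$ by Fubini's theorem.
\end{proof}

\subsection{Perturbing the density of states}
Fix this $\theta$, and put $\eta=n^{-0.3}$, $\alpha=\eta n$ and
\[
S(W)=\alpha\re\sum_{l=1}^D\frac{\chi_l}l\tr W^l .
\]
For $0\le s\le1$, let $\Pb_s$ have density proportional to $e^{sS}$ with respect to $\Pb_0$. Let $\mathcal G_j$ be generated by $U$, the algorithm's random bits, and the first $j$ responses. The next lemma rests on integration by parts on the unitary group, that is, on the Schwinger--Dyson equation; see \cite{CGM}.

\begin{lemma}\label{lem:sd}
For $j\le N$,
\[
\bigl\|\Ex_1[\chi(W)\mid\mathcal G_j]-\chi(K_j)\bigr\|\le\Lambda\eta .
\]
Moreover, $\Pb_0(|S|\le\Lambda\alpha)\ge0.99$ and $\Pb_1\bigl(S\ge\alpha^2/(400D^2)\bigr)\ge0.99$.
\end{lemma}
\begin{proof}
Condition on $\mathcal G_j$, and let $\Pi$ be the orthogonal projector onto $\ker K_j^*$. Then $W=K_j+\Pi W$, and under $\Pb_0$ the matrix $\Pi W$ is a uniform isometry of rank at least $n/2$. Phase invariance gives $\Ex_0\Pi W^i=\Pi K_j^i=0$ for $i\ge1$. The function $\tr(\Pi W^i)$ is $i\sqrt n$-Lipschitz, and $|\nabla S|\le\alpha\sqrt n$. By \eqref{eq:lsi},
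\begin{equation}\label{eq:traces}
\Ex_s|\tr(\Pi W^i)|^2\le Ci^2\alpha^2\qquad(i\ge1).
\end{equation}

Let $\Omega=\Pi\Omega\Pi$ be skew-Hermitian. Along the path $e^{t\Omega}W$, the derivative of $sS$ at $t=0$ is $\tr(\Omega\Gamma)$, where $\Gamma=\frac{s\alpha}2(\chi(W)-\chi(W)^*)$. Haar invariance gives
\[
\Ex_s\Bigl[\sum_{i=0}^{l-1}W^i\Omega W^{l-i}+W^l\tr(\Omega\Gamma)\Bigr]=0 .
\]
By complex linearity this holds for every $\Omega=\Pi\Omega\Pi$. Take $\Omega=w_aw_b^*$, where $(w_a)$ is an orthonormal basis of $\ran\Pi$. Multiply on the left by $w_bw_a^*$ and sum over $a$ and $b$ to obtain
\begin{equation}\label{eq:sd}
\Ex_s\Bigl[(\tr\Pi)\,\Pi W^l+\sum_{i=1}^{l-1}\tr(\Pi W^i)\,\Pi W^{l-i}+\Pi\Gamma\Pi W^l\Bigr]=0 .
\end{equation}
With \eqref{eq:traces} and $\|\Gamma\|\le\alpha$, this gives $\|\Ex_s\Pi W^l\|\le\Lambda\eta$ for $1\le l\le D$. The first claim follows from the identity $W^l-K_j^l=\sum_{i=0}^{l-1}K_j^i\,\Pi W^{l-i}$.

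Now take $j=0$, so that $\Pi=I$. The claim about $\Pb_0$ follows from $\Ex_0S=0$ and \eqref{eq:lsi}. For $s=1/2$ we have
\[
\tr(\Gamma W^l)=\frac\alpha4\sum_i\chi_i\bigl(\tr W^{l+i}-\tr W^{l-i}\bigr).
\]
Taking the trace in \eqref{eq:sd} and using \eqref{eq:traces} gives $\Ex_{1/2}\tr W^l=\alpha\chi_l/4+O(\Lambda\alpha\eta)$. Hence
\[
\Ex_{1/2}S\ge\frac{\alpha^2}{4D}\sum_l\chi_l^2-\Lambda\alpha^2\eta\ge\frac{\alpha^2}{100D^2}.
\]
The function $s\mapsto\Ex_sS$ is nondecreasing and vanishes at $0$. So $\log\Ex_0e^S=\int_0^1\Ex_sS\,ds\ge\alpha^2/(200D^2)$. The last claim follows from $\Pb_1(S\le t)\le e^t/\Ex_0e^S$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
We compare the laws of the $j$th response under $\Pb_0$ and $\Pb_1$, given $\mathcal G_{j-1}$. For a query to $U$ or $U^*$ the response is already determined. For a query to $Y$ it is uniform on a sphere under $\Pb_0$, and under $\Pb_1$ it has density proportional to $e^f$, where
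\[
f(y)=\log\Ex_0[e^S\mid\mathcal G_{j-1},\,y_j=y].
\]
Every unit tangent vector at $y$ has the form $\Omega y$, where $\Omega$ is skew-Hermitian, supported on $\ker K_{j-1}^*$, and of nuclear norm at most $3$. The map $W\mapsto e^{t\Omega}W$ carries the conditional Haar law for $y$ to the one for $e^{t\Omega}y$. The derivative of $f$ in this direction is thus $\alpha\re\tr(\Omega\,\Ex_1[\chi(W)\mid\mathcal G_j])$. With $\Xi_j=\|\chi(K_j)\|$, Lemma~\ref{lem:sd} gives
\begin{equation}\label{eq:grad}
|\nabla f|\le3\alpha\min\{1,\ \Xi_j+\Lambda\eta\}.
\end{equation}
A query to $Y^*$ reveals $W^*x_j=V^*y_j$, and right multiplication of $W$ gives the same bound.

Let $\KL_j$ be the relative entropy of the conditional law under $\Pb_1$ with respect to the one under $\Pb_0$, and let $\bar\Xi_j=\Ex_0[\Xi_j\mid\mathcal G_{j-1}]$. By \eqref{eq:lsi} and \eqref{eq:grad}, $\KL_j\le C\alpha^2/n$. Since $\Xi_j$ is $D$-Lipschitz in $y_j$, \eqref{eq:lsi} shows that the conditional mean of $|\Xi_j-\bar\Xi_j|^2$ is at most $\Lambda/n$ under $\Pb_0$ and at most $\Lambda\eta^2$ under $\Pb_1$. A second use of \eqref{eq:lsi} and \eqref{eq:grad} now gives
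\[
\KL_j\le\frac{C\alpha^2}n\bigl(\bar\Xi_j^2+\Lambda\eta^2\bigr).
\]

By Lemma~\ref{lem:window} and Chebyshev's inequality, all the $\bar\Xi_j$ are at most $\Lambda n^{-1/2}$ with $\Pb_0$-probability at least $0.96$. Whenever this bound holds at step $j$, we have $\KL_j\le\Lambda n\eta^4=\Lambda n^{-0.2}$. The two laws agree on $\mathcal G_0$. Couple the two interactions step by step, using Pinsker's inequality. Their total variation distance is at most $0.04+N\Lambda n^{-0.1}\le0.05$.

Finally, let $g=\rho^{-D}\sum_l\chi_lT_l/l$. Then $|g|\le1$ in $\mathcal E_\rho$ and $\langle\phi,g\rangle=\rho^{-D}S/(\alpha n)$. By Lemma~\ref{lem:sd}, this number is at most $\Lambda/n$ under $\Pb_0$ and at least $n^{-0.32}$ under $\Pb_1$, each with probability at least $0.99$. The gap exceeds $2\eps$, because $\eps\le(2/n)^{1/3}$. An algorithm attaining accuracy $\eps$ would therefore identify each law with probability at least $2/3-0.01$. This requires a total variation distance above $0.3$, a contradiction.
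\end{proof}

\section{Conclusion}\label{sec:end}
In exact arithmetic and sufficiently large dimension, the Lanczos rate $\rho^{-2m}$ extends to definite pencils with a random starting vector, no factorization, and an inner polynomial whose degree does not grow with $m$. Under the assumptions of Theorem~\ref{thm:large}, the numbers of products with $A$ and with $B$ are both optimal up to constants. In the polynomial dimension and the range of parameters of Theorem~\ref{thm:poly}, an additional logarithmic factor is unavoidable.

These are statements about the number of products. The finite difference \eqref{eq:diff} amplifies rounding errors as well as sampling errors, and we make no claim about the practical performance of Algorithm 1. For fixed $\rho$ and $n$ polynomial in $1/\eps$, it remains open whether $o(\log^2(1/\eps))$ products can suffice.

\end{document}
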